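\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{A short proof of the product-form series for the shortest relay queue policy\\
in a random access network with collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a slotted-time random access network with two identical relays, Bernoulli
arrivals, collisions and join the shortest queue routing, under load $\rho<1$. Saxena,
Dimitriou and Kapodistria expressed its equilibrium distribution as a series of
product-forms by means of the compensation approach. We give a short and elementary proof
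of their theorem, with one leading coefficient on each of two boundary rows corrected. The
proof rests on the fact that the total number of packets behaves as a birth--death process
while both relays are busy. This solves the horizontal boundary equations in closed form,
for the initial term and for all compensation terms at once. Two inequalities then give
absolute convergence at an explicit geometric rate, including the states next to the origin.
\end{abstract}

\noindent\textbf{Keywords:} Join the shortest queue; Random access; Equilibrium
distribution; Compensation approach.

\section{Introduction}
In a relay-assisted wireless network, a source that cannot reach its destination hands its
packets to intermediate nodes, which store and forward them. If the source always picks the
least loaded relay and the relays share one random access channel, then the relay queues
interact in two ways. Their arrivals depend on which queue is shorter, and their departures
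depend on whether a second relay is active and can cause a collision.

Saxena, Dimitriou and Kapodistria \cite{SDK} studied such a network with two identical
relays. Their main result, \cite[Theorem 3.3]{SDK}, writes the equilibrium distribution of
the queue lengths as an infinite linear combination of product-forms. The purpose of this
work is to prove that result by a shorter route. All references to the contents of
\cite{SDK} are to its arXiv version of October 2018.

\subsection{Related work}
For two exponential servers with Poisson arrivals, the shortest queue problem was solved
with generating functions by Kingman \cite{Kingman} and by Flatto and McKean \cite{FM}.
Dester, Fricker and Tibi \cite{DFT} gave an elementary proof of Cohen's infinite product for
a boundary generating function of that model. The compensation approach, which works
directly with the balance equations, is due to Adan, Wessels and Zijm \cite{AWZ90,AWZ93}.
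For the exponential model it also yields error bounds for the partial sums \cite{AWZ90}.

The relay network has jumps to non-neighbouring states, so its kernel is cubic and it has
three families of horizontal boundary equations. The analysis in \cite[Appendix B]{SDK}
obtains the first term from the equilibrium distribution of an auxiliary chain. It locates
the roots of the kernel by repeated use of Rouch\'e's theorem, and computes the limit of the
solution of a $3\times3$ linear system. A ratio test then gives convergence in the states
$(k,l)$ with $k+l>N$, for an unspecified $N$. The analysis of a retrial model in
\cite{Dimitriou} has a similar structure.

Balancing the flow between levels of the total queue length is an old device, see, e.g.,
Halfin \cite{Halfin}. Within the compensation approach, it is applied to an auxiliary chain
to find the decay rate of the \emph{first} term, see \cite[Lemma B.1]{SDK} and
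\cite[Lemma 1]{Dimitriou}. Auxiliary chains of this type appear earlier in \cite{AKL,SAKL}.

\subsection{Contribution}
\paragraph{Methodological contribution.}
We keep the alternating scheme of \cite{AWZ90} and the sequences of \cite{SDK}. Our
observation is that the level balance applies to \emph{every} term of the series, signed or
not, and that it can replace the boundary equations. It says that each compensation term,
extended to a half-plane, has total mass zero on each level. This one fact
(Lemma~\ref{lem:level}) takes the place of the auxiliary chain and of the $3\times3$ system.
The resulting coefficients are simple enough to be bounded directly
(Proposition~\ref{prop:bound}), so their asymptotics are not needed. The roots of the kernel
are located by four sign evaluations (Lemma~\ref{lem:roots}). We use no result from the
works cited above.

\paragraph{Scope of the result.}
For every $\rho<1$, we obtain the series in all states covered by \cite[Theorem 3.3]{SDK},
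and also on the row $l=2$ and in the state $(0,1)$. There is no threshold $N$, and
ergodicity is part of the conclusion. The leading coefficient printed in \cite{SDK} for the
rows $l=0,1$ has to be corrected, see Remark~\ref{rem:compare}.

\subsection{Paper structure}
Section~\ref{sec:model} presents the model and its balance equations. In
Section~\ref{sec:eq} we construct the series and prove the theorem, and
Section~\ref{sec:con} concludes. The three auxiliary results are proved in
Appendix~\ref{app}.

\section{The model}\label{sec:model}
Let $0<\lambda,a<1$, $\bar\lambda=1-\lambda$ and $\bar a=1-a$. At the start of a slot, a
packet arrives with probability $\lambda$ and joins the shorter of two relay queues, with
ties broken by a fair coin. At the end of the slot, each non-empty relay transmits with
probability $a$, independently of the other. A packet leaves if and only if exactly one relay
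transmits. Set
\[
\rho=\frac{\lambda(a^2+\bar a^2)}{2\bar\lambda a\bar a},\qquad
\theta=\frac{\lambda}{\bar\lambda},\qquad \kappa=\frac1{\bar a}>1,\qquad
\sigma=2+2\rho+\theta .
\]
We assume throughout that $\rho<1$. Equivalently,
\[
\eta:=\frac{\rho+\theta}{1+\theta}=\frac{\lambda}{2a\bar a}<1 .
\]

Let $k$ be the length of the shorter queue at the start of a slot, and let $l$ be the
absolute difference of the two lengths. The pair $(k,l)$ is an irreducible and aperiodic
Markov chain on $\{0,1,\dots\}^2$, with transition matrix $P$, say. Its probabilities of
moving to a different state are $\bar\lambda a\bar a$ times the following weights.
\begin{center}
\begin{tabular}{l|l}
from & to [weight]\\\hline
$(k,l)$, $k\ge1$, $l\ge2$ & $(k+1,l-1)\ [2\rho]$,\quad $(k,l-1)\ [1]$,\quad
 $(k-1,l+1)\ [1]$,\quad $(k+1,l-2)\ [\theta]$\\
$(k,1)$, $k\ge1$ & $(k+1,0)\ [2\rho]$,\quad $(k,0)\ [1]$,\quad $(k-1,2)\ [1]$\\
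$(k,0)$, $k\ge1$ & $(k,1)\ [2\rho]$,\quad $(k-1,1)\ [2]$,\quad $(k-1,2)\ [\theta]$\\\hline
$(0,l)$, $l\ge1$ & $(1,l-1)\ [2\rho]$,\quad $(0,l-1)\ [\kappa]$,\quad
 and $(1,l-2)\ [\theta]$ if $l\ge2$\\
$(0,0)$ & $(0,1)\ [\theta/a]$
\end{tabular}
\end{center}
The balance equations, which are \cite[(10)--(17)]{SDK} divided by $\bar\lambda a\bar a$, are
\begin{align}
\sigma\pi_{k,l}&=\pi_{k,l+1}+2\rho\pi_{k-1,l+1}+\theta\pi_{k-1,l+2}+\pi_{k+1,l-1}
 +\theta\pi_{k+1,0}\mathbf 1_{\{l=2\}}, && k\ge1,\ l\ge2,\label{b1}\\
(\sigma-\theta)\pi_{k,1}&=\pi_{k,2}+2\rho\pi_{k-1,2}+\theta\pi_{k-1,3}+2\rho\pi_{k,0}
 +2\pi_{k+1,0}, && k\ge1,\label{b2}\\
\sigma\pi_{k,0}&=\pi_{k,1}+2\rho\pi_{k-1,1}+\theta\pi_{k-1,2}, && k\ge1,\label{b3}\\
(2\rho+\theta+\kappa)\pi_{0,l}&=\kappa\pi_{0,l+1}+\pi_{1,l-1}
 +\theta\pi_{1,0}\mathbf 1_{\{l=2\}}, && l\ge2,\label{b4}\\
(2\rho+\kappa)\pi_{0,1}&=\kappa\pi_{0,2}+2\pi_{1,0}+(\theta/a)\pi_{0,0},\label{b5}\\
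(\theta/a)\pi_{0,0}&=\kappa\pi_{0,1}.\label{b6}
\end{align}
By the \emph{error} of an array in one of these equations, we mean the left-hand side minus
the right-hand side.

\section{Equilibrium analysis: compensation approach}\label{sec:eq}

\subsection{The compensation procedure}
We construct arrays $u^{(0)},u^{(1)},\dots$, each geometric in $k$ and each satisfying
\eqref{b1}--\eqref{b3}, whose errors in \eqref{b4} telescope.

\begin{description}
\item[Step 1] \emph{The product-forms.} The array $\gamma^k\delta^l$, with
$\gamma\delta\neq0$, satisfies \eqref{b1} for $l\ge3$ if and only if
\[
K(\gamma,\delta):=\gamma^2-\sigma\gamma\delta+(\gamma+2\rho)\delta^2+\theta\delta^3=0 .
\]
Put $\gamma_0=\rho^2$. Given $\gamma_i$, let $\delta_i$ be the root of $K(\gamma_i,\cdot)$
with $|\delta_i|<\gamma_i$, and let $\gamma_{i+1}$ be the second root of the quadratic
$K(\cdot,\delta_i)$. By Lemma~\ref{lem:roots} and induction, these numbers are uniquely
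defined, and
\begin{equation}\label{order}
\rho^2=\gamma_0>\delta_0>\gamma_1>\delta_1>\dots>0,\qquad \delta_i^2<\gamma_{i+1}/2 .
\end{equation}

\item[Step 2] \emph{The coefficients.} Define
\[
V(\gamma,\delta)=2\rho+\theta+\kappa(1-\delta)-\frac\gamma\delta,\qquad
H(\gamma,\delta)=\frac{\theta+\gamma/\delta}{\gamma-\delta^2}.
\]
Put $d_0=1$ and, for $i\ge0$,
\begin{equation}\label{cd}
c_{i+1}=-\frac{V(\gamma_i,\delta_i)}{V(\gamma_{i+1},\delta_i)}\,d_i,\qquad
d_{i+1}\delta_{i+1}^2=-\frac{H(\gamma_{i+1},\delta_i)}{H(\gamma_{i+1},\delta_{i+1})}\,
c_{i+1}\delta_i^2 .
\end{equation}
The denominators are positive by Proposition~\ref{prop:bound}. For $l=0,1$, put
\begin{equation}\label{e}
e_{l,0}=\frac{\delta_0^2H(\gamma_0,\delta_0)}{\rho+\theta}\,\rho^l
 -\frac{\delta_0^{l+2}}{\gamma_0-\delta_0^2},\qquad
e_{l,i}=-\frac{c_i\delta_{i-1}^{l+2}}{\gamma_i-\delta_{i-1}^2}
 -\frac{d_i\delta_i^{l+2}}{\gamma_i-\delta_i^2},\quad i\ge1 .
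\end{equation}
For $i\ge0$, define
\[
u^{(i)}_{k,l}=\begin{cases}
(c_i\delta_{i-1}^l+d_i\delta_i^l)\gamma_i^k,& l\ge2,\\
e_{l,i}\gamma_i^k,& l=0,1.
\end{cases}
\]
Here and below, terms containing $c_0$ are omitted.
\begin{enumerate}
\item[(a)] \emph{Horizontal boundary.} Each $u^{(i)}$ satisfies \eqref{b1}--\eqref{b3}. This
is Lemma~\ref{lem:level}, with $C=\delta_0^2H(\gamma_0,\delta_0)/(\rho+\theta)$ for $i=0$,
and with $C=0$ for $i\ge1$. The lemma also shows that no other values of $e_{0,0},e_{1,0}$
have this property, nor, given $c_i$, any other values of $d_i,e_{0,i},e_{1,i}$ for $i\ge1$.
It further gives
\begin{equation}\label{row1}
e_{1,i}+\theta e_{0,i}=c_i\delta_{i-1}+d_i\delta_i .
\end{equation}
\item[(b)] \emph{Vertical boundary.} Fix $l\ge2$, and put
$R_i=d_i\delta_i^lV(\gamma_i,\delta_i)$ and $R_{-1}=0$. By substitution, using \eqref{row1}
if $l=2$, the error of $u^{(i)}$ in \eqref{b4} is
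\begin{equation}\label{tele}
c_i\delta_{i-1}^lV(\gamma_i,\delta_{i-1})+d_i\delta_i^lV(\gamma_i,\delta_i)=R_i-R_{i-1},
\end{equation}
where the equality is the first relation in \eqref{cd}.
\end{enumerate}

\item[Step 3] \emph{Convergence.} Proposition~\ref{prop:bound} shows that $R_i\to0$ and that
\begin{equation}\label{bound}
|u^{(i)}_{k,l}|\le2\eta^{i-1}\gamma_1^k\delta_0^l,\qquad i\ge1,\quad
(k,l)\ne(0,0),(0,1).
\end{equation}
Equation \eqref{b3} with $k=1$ gives
$2\rho u^{(i)}_{0,1}=\sigma u^{(i)}_{1,0}-u^{(i)}_{1,1}-\theta u^{(i)}_{0,2}$, so that
$u^{(i)}_{0,1}=O(\eta^i)$ as well. Hence we may define
\[
u_{k,l}=\sum_{i\ge0}u^{(i)}_{k,l}\quad\text{for }(k,l)\ne(0,0),\qquad
u_{0,0}=\frac{a\kappa}{\theta}\,u_{0,1},
\]
and $\sum_{k,l}|u_{k,l}|<\infty$.

\item[Step 4] \emph{Normalisation.} Let $c^{-1}=\sum_{k,l}u_{k,l}$. This number is positive,
as we show below. Summing the geometric series gives
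\[
c^{-1}=\sum_{i\ge0}\left[\Big(1+\frac{a\kappa}\theta\Big)e_{1,i}
+\frac{(e_{0,i}+e_{1,i})\gamma_i}{1-\gamma_i}
+\Big(\frac{d_i}{1-\gamma_i}+\frac{c_{i+1}}{1-\gamma_{i+1}}\Big)
\frac{\delta_i^2}{1-\delta_i}\right].
\]
\end{description}

\begin{theorem}\label{main}
Let $0<\lambda,a<1$ and $\rho<1$. Then the chain is ergodic, and its equilibrium distribution
is given by
\begin{align}
\pi_{k,l}&=c\sum_{i=0}^\infty(d_i\gamma_i^k+c_{i+1}\gamma_{i+1}^k)\delta_i^l,
 && k\ge0,\ l\ge2,\label{t1}\\
&=c\Big(d_0\gamma_0^k\delta_0^l
 +\sum_{i=0}^\infty(c_{i+1}\delta_i^l+d_{i+1}\delta_{i+1}^l)\gamma_{i+1}^k\Big),
 && k\ge0,\ l\ge2,\label{t2}\\
\pi_{k,l}&=c\Big(e_{l,0}\gamma_0^k+\sum_{i=1}^\infty e_{l,i}\gamma_i^k\Big),
 && l=0,1,\ (k,l)\ne(0,0),\label{t3}
\end{align}
and $\pi_{0,0}=a\kappa\pi_{0,1}/\theta$. All these series converge absolutely. The
probabilities $\pi_{0,0},\pi_{0,1},\pi_{0,2}$ are also determined uniquely from the others by
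their own three balance equations.
\end{theorem}

\begin{proof}
Equations \eqref{b1}--\eqref{b3} do not involve the origin, so $u$ satisfies them by
Step~2(a). It satisfies \eqref{b4} by \eqref{tele}, since $R_i\to0$, and it satisfies
\eqref{b6} by definition. As $u$ is absolutely summable and $P$ is stochastic, the entries of
$u-uP$ add up to zero. Therefore the one remaining equation \eqref{b5} also holds, and $u=uP$.

We finish with a standard argument, cf.\ Foster \cite{Foster}. We have $|u|\le|u|P$, and both
sides have the same finite mass, so $|u|=|u|P$. Thus $|u|-u$ is non-negative and invariant.
By irreducibility, it vanishes either everywhere or nowhere. By \eqref{bound},
$\gamma_0^{-k}u_{k,2}\to\delta_0^2$ as $k\to\infty$, so $u$ is positive in some state, and
$|u|-u$ vanishes there. Hence $u\ge0$, $u\not\equiv0$, and $cu$ is an invariant probability
distribution. An irreducible and aperiodic chain with an invariant probability distribution
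is ergodic and converges to that distribution, so $\pi=cu$.

This proves \eqref{t2} and \eqref{t3}. By \eqref{cdbound}, the series
$\sum_i d_i\gamma_i^k\delta_i^l$ and $\sum_i c_{i+1}\gamma_{i+1}^k\delta_i^l$ converge
absolutely for $k\ge0$, $l\ge2$, so \eqref{t2} may be regrouped as \eqref{t1}. Finally,
\eqref{b4} with $l=2$ determines $\pi_{0,2}$. Equations \eqref{b5} and \eqref{b6} then give
$2\rho\pi_{0,1}=\kappa\pi_{0,2}+2\pi_{1,0}$, and \eqref{b6} gives $\pi_{0,0}$.
\end{proof}

\begin{remark}\label{rem:compare}
The sequences in Theorem~\ref{main} are those of \cite{SDK}. The equation $K=0$ is
\cite[(23)]{SDK}, and the first relation in \eqref{cd} is \cite[(24)]{SDK}. There,
$d_i,e_{0,i},e_{1,i}$ for $i\ge1$ are defined by the three horizontal balance equations,
whose unique solution we found in Step~2(a).

The one difference is that \cite[(29)]{SDK} has $d_0=1$ in place of $e_{l,0}$ in \eqref{t3},
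for both $l=0$ and $l=1$. That cannot hold literally. Indeed,
$e_{l,0}=\lim_{k\to\infty}\gamma_0^{-k}\pi_{k,l}/c$ by \eqref{bound}, whereas
$e_{1,0}+\theta e_{0,0}=\delta_0<1$ by \eqref{row1}. For example, $\lambda=1/3$ and $a=1/2$
give $e_{0,0}\approx0.070$ and $e_{1,0}\approx0.046$.
\end{remark}

\subsection{Truncation error and decay rate}
Summing \eqref{bound} over $i>N$ gives the following estimate.

\begin{proposition}\label{prop:trunc}
For $\rho<1$, $N\ge0$ and $(k,l)\ne(0,0),(0,1)$,
\[
\Big|\pi_{k,l}-c\sum_{i=0}^Nu^{(i)}_{k,l}\Big|
\le\frac{2c\,\eta^N}{1-\eta}\,\gamma_1^k\delta_0^l .
\]
\end{proposition}

Take $N=0$ and recall that $\gamma_1<\rho^2$. As $k\to\infty$, we find that
$\rho^{-2k}\pi_{k,l}$ tends to $c\delta_0^l$ for $l\ge2$, and to $ce_{l,0}$ for $l=0,1$. The
bound is summable in $l$, so also
\[
\lim_{k\to\infty}\rho^{-2k}\sum_{l\ge0}\pi_{k,l}
=c\Big(e_{0,0}+e_{1,0}+\frac{\delta_0^2}{1-\delta_0}\Big).
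\]
These are \cite[Propositions 3.1 and 3.2]{SDK}, with the constants adjusted on the rows
$l=0,1$ as in Remark~\ref{rem:compare}.

\section{Conclusions and possible extensions}\label{sec:con}
For the symmetric two-relay network with $\rho<1$, the horizontal compensation step amounts
to conservation of mass on the levels of the total queue length. This makes the coefficients
explicit and reduces convergence to two inequalities. The argument uses that, while both
relays are busy, the total moves up and down with probabilities that do not depend on the
state. It also uses that each level contains just one state with $l\le1$. Networks with
unequal relays or batch arrivals are not treated here, and it would be interesting to know
how far the level balance simplifies their analysis.

\appendix
\section{Compensation approach}\label{app}

\begin{lemma}\label{lem:roots}
Let $0<\gamma\le\rho^2$. Then $K(\gamma,\cdot)$ has exactly one complex root $\delta$ with
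$|\delta|<\gamma$, and this root is positive. Write the two roots of $K(\cdot,\delta)$ as
$\gamma=x\delta$ and $y\delta$. Then
\[
x+y=\sigma-\delta,\qquad 2\delta<y<\rho,\qquad x>2+\theta .
\]
\end{lemma}

\begin{proof}
The cubic $K(\gamma,\cdot)$ has a positive leading coefficient, and
\begin{gather*}
K(\gamma,-\gamma)=\gamma^2(1+\sigma+\gamma+2\rho-\theta\gamma)>0,\qquad
K(\gamma,0)=\gamma^2>0,\\
K(\gamma,\gamma)=-\gamma^2(1+\theta)(1-\gamma)<0 .
\end{gather*}
So it has one root in each of $(-\infty,-\gamma)$, $(0,\gamma)$ and $(\gamma,\infty)$. In
particular, $0<\delta<\rho$ and $x>1$. The numbers $x$ and $y$ are the roots of
\[
\varphi(z)=K(z\delta,\delta)/\delta^2=z^2-(\sigma-\delta)z+2\rho+\theta\delta .
\]
Since $\varphi(\rho)=-(\rho+\theta)(\rho-\delta)<0$, we have $y<\rho$. The sum of the roots
gives $x=\sigma-\delta-y>\sigma-2\rho=2+\theta$. Their product gives
$y>2\rho/x=2\rho\delta/\gamma>2\delta$.
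\end{proof}

\begin{lemma}\label{lem:level}
Let $0<\gamma<1$, and let $D$ be a set of roots of $K(\gamma,\cdot)$ in $(0,\sqrt\gamma)$.
Let $w_{k,l}=\gamma^kf_l$, where $f_l=\sum_{\delta\in D}\alpha_\delta\delta^l$ for $l\ge2$,
and where $f_0$, $f_1$ and the $\alpha_\delta$ are real numbers. Then $w$ satisfies
\eqref{b1}--\eqref{b3} if and only if there is a constant $C$ such that
\begin{equation}\label{L1}
C(\gamma-\rho^2)=0,\qquad
f_l=C\rho^l-\sum_{\delta\in D}\frac{\alpha_\delta\delta^{l+2}}{\gamma-\delta^2},\quad l=0,1,
\end{equation}
and
\begin{equation}\label{L2}
\sum_{\delta\in D}\alpha_\delta\delta^2H(\gamma,\delta)=C(\rho+\theta).
\end{equation}
In that case,
\begin{equation}\label{L3}
f_1+\theta f_0=\sum_{\delta\in D}\alpha_\delta\delta .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{b1} holds for $l\ge3$, because $K(\gamma,\delta)=0$ for $\delta\in D$. For
$l=2$ it has the same form, with $w_{k+1,1}+\theta w_{k+1,0}$ in the role of $w_{k+1,l-1}$.
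So \eqref{b1} is equivalent to \eqref{L3}.

Assume \eqref{L3}. Since $w$ is geometric in $k$, we may let $k$ range over $\mathbb Z$ in
\eqref{b1}--\eqref{b3}. They are then the balance equations for the first three rows of the
table in Section~\ref{sec:model}, used in the whole half-plane $l\ge0$. Call
$\{(k,l):\ k\in\mathbb Z,\ l\ge0,\ 2k+l=n\}$ level $n$, and let $S_n$ be the sum of $w$ over
this level. These sums converge absolutely because $\delta^2<\gamma$, and
\[
S_{n+2}=\gamma S_n,\qquad
S_l=\sum_{j\ge0}\gamma^{-j}f_{l+2j}
=f_l+\sum_{\delta\in D}\frac{\alpha_\delta\delta^{l+2}}{\gamma-\delta^2},\quad l=0,1 .
\]
From every state, the total weight of moving one level up is $2\rho$, that of moving one
level down is $2$, and all other moves stay on the level. Hence the errors of $w$ on level
$n$ add up to
\[
(2\rho+2)S_n-2\rho S_{n-1}-2S_{n+1}.
\]
The errors in the states with $l\ge2$ vanish, and each level has exactly one state with
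$l\le1$. So \eqref{b2} and \eqref{b3} hold if and only if this expression vanishes for all
$n\in\mathbb Z$, that is, $S_n=C'+C\rho^n$ for some constants $C,C'$. As
$S_{n+2}=\gamma S_n$ and $\gamma\ne1$, this happens if and only if $S_0=C$ and $S_1=C\rho$
for some $C$ with $C(\gamma-\rho^2)=0$. This is \eqref{L1}.

Thus \eqref{b1}--\eqref{b3} are equivalent to \eqref{L1} and \eqref{L3} together.
Substituting \eqref{L1} into \eqref{L3} gives \eqref{L2}, because
$\delta+\delta^2(\delta+\theta)/(\gamma-\delta^2)=\delta^2H(\gamma,\delta)$.
\end{proof}

\begin{proposition}\label{prop:bound}
For all $i\ge0$,
\begin{equation}\label{two}
|V(\gamma_i,\delta_i)|<V(\gamma_{i+1},\delta_i),\qquad
0<H(\gamma_{i+1},\delta_i)<\eta\,H(\gamma_{i+1},\delta_{i+1}).
\end{equation}
Consequently,
\begin{equation}\label{cdbound}
|c_{i+1}|\delta_i^2\le|d_i|\delta_i^2\le\eta^i\delta_0^2 .
\end{equation}
Moreover, $R_i\to0$ and \eqref{bound} holds.
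\end{proposition}

\begin{proof}
Let $x_i=\gamma_i/\delta_i$ and $y_i=\gamma_{i+1}/\delta_i$. By Lemma~\ref{lem:roots},
\begin{align*}
V(\gamma_{i+1},\delta_i)-V(\gamma_i,\delta_i)&=x_i-y_i>0,\\
V(\gamma_{i+1},\delta_i)+V(\gamma_i,\delta_i)
 &=(2\rho-\delta_i)+\theta+2(\kappa-1)(1-\delta_i)>0,
\end{align*}
which proves the first inequality. By the same lemma and \eqref{order},
\[
0<H(\gamma_{i+1},\delta_i)=\frac{\theta+y_i}{\gamma_{i+1}-\delta_i^2}
<\frac{2(\theta+\rho)}{\gamma_{i+1}},\qquad
H(\gamma_{i+1},\delta_{i+1})=\frac{\theta+x_{i+1}}{\gamma_{i+1}-\delta_{i+1}^2}
>\frac{2(\theta+1)}{\gamma_{i+1}},
\]
which proves the second. Now \eqref{cdbound} follows from \eqref{cd} by induction. Since
$V(\gamma_{i+1},\delta_i)<2\rho+\theta+\kappa$, we also get
$|R_i|\le(2\rho+\theta+\kappa)\eta^i\delta_0^2\to0$.

Let $i\ge1$. By \eqref{order} and \eqref{cdbound},
\[
|c_i|\delta_{i-1}^m+|d_i|\delta_i^m\le2\eta^{i-1}\delta_0^m,\qquad m\ge2 .
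\]
With $m=l$, this gives \eqref{bound} for $l\ge2$. For $l=0,1$ and $k\ge1$, take $m=l+2$. The
denominators in the formula \eqref{e} for $e_{l,i}$ exceed $\gamma_i/2$, and
$2\delta_0^2<\gamma_1$, so
\[
|e_{l,i}|\gamma_i^k\le4\eta^{i-1}\delta_0^{l+2}\gamma_i^{k-1}
\le2\eta^{i-1}\gamma_1^k\delta_0^l .\qedhere
\]
\end{proof}

\end{document}
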